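# Privileged ERM Beyond the VC Dimension: A Helly-Type Capacity Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Privileged ERM fits a classifier together with a correcting function, which reads information available only during training and flags examples to be ignored. Sharoni and Sabato (2023) showed that their bound for this algorithm improves on the standard ERM bound only if the VC dimension of the correcting class is at most about $2.25d$, where $d$ is the VC dimension of the class of classifiers. We determine how far this limit can be relaxed. We give a correcting class whose VC dimension is infinite in every equivalent representation, and for which Privileged ERM reduces the worst-case excess error from $\sqrt{d/m}$ to $1/\sqrt m+\tilde O(d/m)$, where $m$ is the sample size. We then prove a dichotomy for all correcting classes, on problems in which the correcting class explains the errors. If the class has a fractional Helly property, then Privileged ERM improves on the rate $\sqrt{d/m}$ by an unbounded factor. Otherwise, no learning algorithm improves on it by more than a constant factor. In the first case we also give nearly matching upper and lower bounds for each class, and show that every rate $\sqrt{d^\alpha/m}$ with $0<\alpha<1$ occurs, up to a logarithmic factor.

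## 1 INTRODUCTION

In *Learning Using Privileged Information* (Vapnik and Vashist, 2009), each training example comes with a second description that will be missing at prediction time. One use of this description is to tell the learner which labels to distrust. For instance, a detailed laboratory record may determine the range of instrument calibrations under which a measurement is reliable. A learner that also fits the calibration can then set the unreliable examples aside.

The Privileged ERM algorithm of Pechyony and Vapnik (2010) formalizes this idea by optimizing jointly over a classifier and a correcting function. Sharoni and Sabato (2023) bounded its zero-one error using the VC dimensions $d$ and $d^*$ of the two classes. They proved that their bound can beat the standard ERM bound only if $d^*$ is at most about $2.25d$, and concluded that worst-case improvements require a privileged class of low capacity. Since their theorem compares two particular upper bounds, it leaves open which privileged classes actually allow an improvement.

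In this work, we characterize these classes. The correcting function is discarded after training, so uniform convergence over the correcting class is more than the algorithm needs. The relevant condition turns out to be the following: *if a large random sample can usually be left entirely unflagged, then some correcting function leaves most of the population unflagged.* This is a form of the fractional Helly property from discrete geometry. It holds for all VC classes, and also for classes that are convex in finitely many parameters, whose VC dimension can be infinite.

We first show that this weak property implies a sharp version of itself, and from it derive a packing bound that takes the place of VC theory. We use this to prove that the property is sufficient for Privileged ERM to improve on the ERM rate by an unbounded factor. We then prove that it is necessary, for every learning algorithm and every class of classifiers. Lastly, we quantify the possible improvement for each class that has the property.

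## 2 RELATED WORK

Vapnik and Vashist (2009) and Pechyony and Vapnik (2010) obtained fast rates under assumptions that include a correcting class of bounded dimension. The closest work to ours is Sharoni and Sabato (2023), whose loss and algorithm we adopt. Their comparison of bounds is unaffected by our results. We show that the limit it suggests does not extend to the worst-case error of the algorithm. Provodin et al. (2024) examine the assumptions behind claimed gains from privileged information. Bokov et al. (2026) measure its value by comparing PAC-Bayes certificates. We are not aware of an earlier necessary and sufficient condition on the correcting class.

The fractional Helly theorem is due to Katchalski and Liu (1979), and its sharp form to Kalai (1984) and Eckhoff (1985). Alon et al. (2002) studied it as an abstract property of set systems. Matoušek (2004) derived it from bounded VC dimension, and Holmsen (2020) from the colorful Helly property. It is well known in the scenario approach to optimization that convex constraints can generalize despite an infinite VC dimension (Calafiore and Campi, 2005). Our first example carries this phenomenon over to privileged learning. It is also classical that a single dominating function makes ERM trivially consistent (Vapnik, 1998). Our example is not of this type.

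Two of our proofs use the fact that conditioning on a few exchangeable variables makes the next ones nearly independent. This technique comes from correlation rounding and information-theoretic de Finetti theorems (Raghavendra and Tan, 2012; Berta et al., 2023). Theorem 4.2 is similar in spirit to the passage from testing to estimation of graph properties (Fischer and Newman, 2007). We also use standard chaining, and the local entropy method for lower bounds (see Yang and Barron, 1999).

## 3 PRELIMINARIES AND SETTING

The learner receives $m$ independent examples from a distribution $\mathcal D$ over $\mathcal X\times\mathcal X^*\times\{0,1\}$, with empirical distribution $\hat{\mathcal D}$. All data distributions are finitely supported, and no bound depends on the size of the support. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be the class of classifiers and $\Phi\subseteq\{0,1\}^{\mathcal X^*}$ the correcting class. We identify $\phi\in\Phi$ with the set $\{\phi=1\}$ of examples that it *flags*, and assume that some $\phi$ leaves some point unflagged. Let $E_h$ be the set of examples that $h$ misclassifies, and let $\mathrm{err}(h):=\mathcal D(E_h)$. Privileged ERM returns the classifier $\hat h$ from a pair
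$$(\hat h,\hat\phi)\in\operatorname*{argmin}_{h\in\mathcal H,\ \phi\in\Phi}\hat{\mathcal D}(E_h\cup\phi).$$

For a distribution $P$ over $\mathcal X^*$, let $v(P):=\min_{\phi\in\Phi}P(\phi)$. We call the minimizers *lightest*. If $P$ is the marginal of $\mathcal D$ on $\mathcal X^*$, define
$$L(\mathcal D):=\min_{h,\phi}\mathcal D(E_h\cup\phi),\qquad u(\mathcal D):=L(\mathcal D)-v(P).$$
The benchmark $L(\mathcal D)$ is the population version of the leading term in the bound of Sharoni and Sabato (2023). We call $u(\mathcal D)$ the *unexplained error*. It is zero exactly when a lightest function flags all the errors of some classifier. It is important to measure it from the lightest function. For instance, if $\Phi$ contains the all-zero function, then Privileged ERM coincides with ERM, whatever else $\Phi$ contains.

The *excess error* of a learner is $\mathbb E\,\mathrm{err}(\hat h)-L(\mathcal D)$. Since $L(\mathcal D)\ge\min_h\mathrm{err}(h)$, our lower bounds also hold relative to the best classifier in $\mathcal H$. For a fixed $\Phi$, let $R_{\rm PR}(d,u,m)$ be the supremum of the excess error of Privileged ERM over all domains $\mathcal X$, all $\mathcal H$ with $\mathrm{VC}(\mathcal H)\le d$, all $\mathcal D$ with $u(\mathcal D)\le u$, and all tie-breaking rules.

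The baseline for comparison is $\sqrt{d/m}$. Standard ERM always has excess error at most $C\sqrt{d/m}$. In the other direction we have the following result.

**Theorem 3.1** (Devroye and Lugosi, 1995). *Let $\mathrm{VC}(\mathcal H)=d\ge2$, $v_0\in(0,1/4]$ and $m\ge5d/v_0$. For every learner that observes only $(X,Y)$, there is a distribution with $\min_h\mathrm{err}(h)=v_0$ and $\mathbb E\,\mathrm{err}(\hat h)\ge v_0+c\sqrt{v_0d/m}$.*

Suppose that $v(P)=v_0$ for some $P$, with lightest function $\phi$. Extend the distribution in Theorem 3.1 by drawing $X^*$ from $P(\cdot\mid\phi=1)$ when the best classifier errs, and from $P(\cdot\mid\phi=0)$ otherwise. Then $u(\mathcal D)=0$ and $L(\mathcal D)=v_0$. Thus, the assumption $u(\mathcal D)=0$ does not improve the rate of a learner that discards the privileged information.

## 4 HELLY-TYPE ANALYSIS

Call a sequence in $\mathcal X^*$ *free* if some $\phi\in\Phi$ flags none of its elements. Let $p_k(P)$ be the probability that $k$ independent draws from $P$ are free. For $\gamma>0$, let $k_\Phi(\gamma)$ be the least $k\ge1$ such that, for all $P$,
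$$p_k(P)\ge1/2\quad\Longrightarrow\quad v(P)\le\gamma .$$
We say that $\Phi$ has the *sampling Helly property* if $k_\Phi(\gamma)<\infty$ for all $\gamma>0$. This is a fractional Helly property for the sets $\{\phi:\phi(x^*)=0\}$. By the $\varepsilon$-net theorem, every VC class has it.

We also need a substitute for the logarithm of the growth function. A *Poisson sample of rate $t$* consists of a Poisson$(t)$ number of independent draws from $P$. It avoids a fixed $\phi$ with probability $e^{-tP(\phi)}$. Define
$$g(t):=\sup_P\ \ln\frac{\mathbb P[\text{the Poisson sample is free}]}{e^{-tv(P)}}=\sup_P\ \ln\Big(e^{-t(1-v(P))}\sum_{k\ge0}\frac{t^kp_k(P)}{k!}\Big).\tag{1}$$
Thus $e^{g(t)}\ge1$ is the effective number of terms in a union bound over $\Phi$.

If $p_k(P)\ge1/2$, then a Poisson sample of rate $k/2$ is free with probability at least $1/4$, so $v(P)\le2(g(k/2)+\ln4)/k$. Hence $g(t)=o(t)$ implies the sampling Helly property.

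We first show that $g$ can be small when the VC dimension is infinite. Let $\mathcal X^*$ be the set of nonempty compact convex subsets of $\mathbb R^q$, and define
$$\Phi_q:=\{\phi_w:w\in\mathbb R^q\},\qquad\phi_w(x^*):=\mathbf 1[w\notin x^*].$$
Here the privileged information is the set of parameter values under which the example is trusted.

**Theorem 4.1.** *For $q\ge2$, the class $\Phi_q$ satisfies $g(t)\le q\ln(e(1+t/q))$. Every class with the same free sequences as $\Phi_q$, including $\Phi_q$ itself, has infinite VC dimension.*

In particular, no VC class induces the same objective $h\mapsto\min_\phi\hat{\mathcal D}(E_h\cup\phi)$ on all samples.

*Proof.* If $k\ge q$ compact convex sets in $\mathbb R^q$ intersect, then the lexicographic minimum of their intersection is also the lexicographic minimum of the intersection of some $q$ of them (Matoušek, 2002, Lemma 8.1.2). A fixed point lies in a random set with probability at most $1-v(P)$. A union bound over the $q$ indices therefore gives $p_k(P)\le\binom kq(1-v(P))^{k-q}$. Substituting in (1), and using $p_k\le1$ for $k<q$,
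$$e^{g(t)}\le\sum_{k\le q}\frac{t^k}{k!}\le(1+t/q)^q\sum_{k\le q}\frac{q^k}{k!}\le(e(1+t/q))^q .$$

For the second claim, place distinct points $w_A$, for $A\subseteq[n]$, on a circle. Let $x_i^*:=\mathrm{conv}\{w_A:i\notin A\}$, so that $w_A\in x^*_i$ if and only if $i\notin A$. Let $\Phi'$ have the same free sequences as $\Phi_q$, and fix $A$. The singleton $\{w_A\}$ and the sets $x_i^*$ with $i\notin A$ form a free sequence, so some $\phi'\in\Phi'$ flags none of them. For $i\in A$ the pair $(\{w_A\},x_i^*)$ is not free, so $\phi'$ flags $x_i^*$. Hence $\Phi'$ shatters $x_1^*,\dots,x_n^*$. ∎

The next theorem shows that the sampling Helly property is equivalent to $g(t)=o(t)$, with no geometric assumption.

**Theorem 4.2.** *For every $\Phi$, $\varepsilon\in(0,1/2]$ and $t>0$,*
$$g(t)\le\varepsilon t+C\,k_\Phi(c\varepsilon^2)^2/\varepsilon^6 .$$

To prove it, we use the following version of the conditioning technique mentioned in Section 2.

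**Lemma 4.3.** *Let $Z_1,\dots,Z_n$ be exchangeable with values in a finite set, and suppose that $\mathrm{KL}(\mathrm{law}(Z_1,\dots,Z_n)\,\|\,\sigma^n)\le bn$ for some distribution $\sigma$. Let $J,l$ be positive integers with $Jl\le n/2$. Then there is $k\le(J-1)l$ such that the conditional laws $\nu$ of $Z_{k+1}$ and $\nu^{(l)}$ of $(Z_{k+1},\dots,Z_{k+l})$, given $Z_{\le k}$, satisfy*
$$\mathbb E\,\mathrm{KL}(\nu^{(l)}\|\nu^l)\le\frac{2bl}{J},\qquad\mathbb E\,\mathrm{KL}(\nu\|\sigma)\le\frac{bn}{n-k}.$$

*Proof.* Let $a_k:=\mathbb E\,\mathrm{KL}(\mathrm{law}(Z_{k+1}\mid Z_{\le k})\|\sigma)$. By exchangeability and convexity, $a_k$ is nondecreasing. By the chain rule, $\sum_{k<n}a_k\le bn$. Hence $a_k\le bn/(n-k)$, and in particular $a_{Jl}\le2b$. So some $k\in\{0,l,\dots,(J-1)l\}$ has $a_{k+l}-a_k\le2b/J$.

All marginals of $\nu^{(l)}$ equal $\nu$, so $\mathrm{KL}(\nu^{(l)}\|\nu^l)=\mathrm{KL}(\nu^{(l)}\|\sigma^l)-l\,\mathrm{KL}(\nu\|\sigma)$. Its expectation is $\sum_{j<l}(a_{k+j}-a_k)\le2bl/J$. ∎

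*Proof of Theorem 4.2.* Let $\gamma:=c\varepsilon^2\le1/4$ and $l:=k_\Phi(\gamma)$, which we may assume is finite. Let $J:=\lceil3l/(\varepsilon\gamma)\rceil$ and $n_0:=\lceil Jl/\gamma\rceil$. Fix $P$ and write $v:=v(P)$. We claim that
$$p_n(P)\le(1-v+\varepsilon)^n\qquad\text{for all }n\ge n_0.\tag{2}$$
We may assume that $p_n(P)=e^{-bn}$ with $e^{-b}\ge\varepsilon$. Then $b\le1/\varepsilon$ and $v<1$.

Let $Z_1,\dots,Z_n$ be a sample from $P$ conditioned on being free. Its divergence from $P^n$ is $bn$, so Lemma 4.3 applies with $\sigma=P$. Since $\nu^{(l)}$ is supported on free sequences, $\mathrm{KL}(\nu^{(l)}\|\nu^l)\ge\ln(1/p_l(\nu))$. By Markov's inequality,
$$\mathbb P[p_l(\nu)<1/2]\le\frac{2bl}{J\ln2}\le\gamma .$$
The definition of $l$ now gives $\mathbb E\,v(\nu)\le2\gamma$.

Let $\phi$ be lightest for $\nu$, and let $\mathrm H$ be the binary entropy in nats. Since $P(\phi)\ge v$, data processing gives
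$$\mathrm{KL}(\nu\|P)\ge(1-v(\nu))\ln\frac1{1-v}-\mathrm H(v(\nu)).$$
Take expectations. Using the concavity of $\mathrm H$, its monotonicity on $[0,1/2]$, and $k\le\gamma n$, we get
$$(1-2\gamma)\ln\frac1{1-v}\le\frac b{1-\gamma}+\mathrm H(2\gamma).$$
Thus $\ln\frac1{1-v}\le b+C\gamma/\varepsilon+C\sqrt\gamma\le b+\varepsilon$ when $c$ is small enough. It follows that $1-v\ge e^{-b}-\varepsilon$, which is (2).

Consequently, $p_n(P)\le\varepsilon^{-n_0}(1-v+\varepsilon)^n$ for every $n\ge0$. By (1), $g(t)\le\varepsilon t+n_0\ln(1/\varepsilon)$. Since $n_0\le Cl^2/\varepsilon^5$, the theorem follows. ∎

We now show that $g$ controls the two quantities needed in the analysis of Privileged ERM.

The first is the packing entropy of the nearly lightest functions. Let $\Phi(P,\delta):=\{\phi:P(\phi)\le v(P)+\delta\}$. A family is *$\gamma$-separated* if $P(\phi\triangle\phi')>\gamma$ for any two of its members. Let $\lambda(\delta,\gamma)$ be the supremum, over all $P$, of the logarithm of the largest size of a $\gamma$-separated subset of $\Phi(P,\delta)$.

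The second is the error in estimating $v(P)$. For $m\ge2$, let $\beta_m$ be the least $\beta\ge\sqrt{\ln(m)/m}$ such that $\mathbb P[v(\hat P_n)<v(P)-\beta]\le1/m$ for all $P$ and all $n\ge m/3$. Here $\hat P_n$ is the empirical distribution of $n$ draws.

**Lemma 4.4.** *For every $t>0$:*

1. *If $\gamma\ge8\delta$ and $g(t)+1\le\gamma t/4$, then $\lambda(\delta,\gamma)\le\gamma t/2$.*
2. *$\beta_m\le(g(t)+\ln m)/t+2t/m$. In particular, $\beta_m\to0$ if $g(t)=o(t)$.*

*Proof.* Fix $P$ and write $v:=v(P)$. For the first part, let $\phi_1,\dots,\phi_N\in\Phi(P,\delta)$ be $\gamma$-separated. For $i\ne j$,
$$P(\phi_i\cup\phi_j)=\tfrac12\big(P(\phi_i)+P(\phi_j)+P(\phi_i\triangle\phi_j)\big)\ge v+\gamma/2 .$$
Let $W$ be the number of these functions that a Poisson sample of rate $t$ avoids. Then
$$e^{g(t)-tv}\ge\mathbb P[W>0]\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac{N^2e^{-2t(v+\delta)}}{Ne^{-tv}+N^2e^{-t(v+\gamma/2)}}=\frac{e^{-tv}e^{-2t\delta}}{1/N+e^{-t\gamma/2}}.$$
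If $N\ge e^{t\gamma/2}$, this gives $g(t)\ge t\gamma/4-\ln2$, contrary to the assumption.

For the second part, let $\hat v:=v(\hat P_n)$. The sample has a free subsequence of length $n(1-\hat v)$, all of whose subsequences are free. Summing $(t/n)^{|I|}$ over the free index sets $I$, we get
$$\mathbb E(1+t/n)^{n(1-\hat v)}\le\sum_k\binom nk(t/n)^kp_k(P)\le e^{g(t)+t(1-v)}.$$
Since $n\ln(1+t/n)\ge t-t^2/(2n)$, it follows that $\mathbb Ee^{t(v-\hat v)}\le e^{g(t)+t^2/(2n)}$. Markov's inequality and $n\ge m/3$ give the claimed bound, whose value is at least $\sqrt{\ln(m)/m}$. The last assertion follows by taking $t=\sqrt m$. ∎

## 5 CAPACITY LIMITS OF PRIVILEGED LEARNING

We begin with an error bound that does not involve the VC dimension of $\Phi$. The difficulty is that $\hat\phi$ may behave arbitrarily outside the sample. We avoid it by evaluating correcting functions only on sample points. The function $\hat\phi$ is nearly lightest on each half of the sample. Each half therefore confines $\hat h$ to a small part of $\mathcal H$, on which the other half is an independent sample.

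**Theorem 5.1.** *Let $m\ge d\ge2$, $\delta\ge3u+6\beta_m$ and $\min\{\delta,1\}\le\tau\le1$. Then*
$$R_{\rm PR}(d,u,m)\le\frac C{\sqrt m}\bigg(\sqrt{\tau d\ln\frac e\tau}+\sum_{i\ge1:\ 2^{-i}\ge\tau}\sqrt{2^{-i}\lambda(\delta,2^{-i})}\bigg)+C\,\frac dm\ln\frac{em}d .$$

*Proof.* Let $\rho:=\frac dm\ln\frac{em}d\in[d/m,1]$. We may assume $\tau\ge\rho$, since raising $\tau$ to $\rho$ increases the bound by at most $C\rho$.

Split the sample into two parts $S_1,S_2$, containing fractions $\pi_1,\pi_2\ge1/3$ of it. Denote their empirical distributions by $\hat{\mathcal D}_j$, with marginals $\hat P_j$ on $\mathcal X^*$. Write
$$\Delta_j(h):=\mathcal D(E_h)-\hat{\mathcal D}_j(E_h),\quad\|h-h'\|:=\mathcal D(h\ne h'),\quad\|h-h'\|_j:=\hat{\mathcal D}_j(h\ne h').$$

We use two standard facts about $\mathcal H$. First, with probability at least $1-\rho$, for all $h,h'\in\mathcal H$ and $j=1,2$,
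$$\|h-h'\|\le2\|h-h'\|_j+C\rho,\qquad|\Delta_j(h)-\Delta_j(h')|\le\tfrac1{24}\|h-h'\|+C\rho.\tag{3}$$
This follows from Sauer's lemma and the relative deviation bounds (Boucheron et al., 2005, Theorem 5.1), applied to the sets $E_h\setminus E_{h'}$.

Second, let $\omega(r):=\sup_{\|h-h'\|\le r}|\Delta_2(h)-\Delta_2(h')|$. For any absolute constant $C'$,
$$\mathbb E\,\omega(C'r)\le C\sqrt{rd\ln(e/r)/m}\qquad\text{for }\rho\le r\le1.\tag{4}$$
This is the local maximal inequality for VC classes (Giné and Koltchinskii, 2006), with the covering bound of Haussler (1995).

**Locating $\hat\phi$.** Let $F_0$ be a set $E_h\cup\phi$ that attains $L:=L(\mathcal D)$. Let $\hat F:=E_{\hat h}\cup\hat\phi$ and $s:=\hat{\mathcal D}(\hat\phi\setminus E_{\hat h})$. Since $\hat{\mathcal D}(E_{\hat h})=\hat{\mathcal D}(\hat F)-s$ and $\hat{\mathcal D}(\hat F)\le\hat{\mathcal D}(F_0)$,
$$\mathbb E\,\mathrm{err}(\hat h)-L\le\sum_j\pi_j\,\mathbb E[\Delta_j(\hat h)-s].\tag{5}$$

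Let $P$ be the marginal of $\mathcal D$ on $\mathcal X^*$. Let $\mathcal G$ be the event that (3) holds, that $\hat{\mathcal D}(F_0)\le L+\beta_m$, and that $v(\hat P_j)\ge v(P)-\beta_m$ for $j=1,2$. By Hoeffding's inequality and the definition of $\beta_m$, we have $\mathbb P[\mathcal G^c]\le4\rho$. On $\mathcal G$,
$$\sum_j\pi_j\big(\hat{\mathcal D}_j(\hat F)-v(\hat P_j)\big)\le u+2\beta_m .$$
Both summands are nonnegative, so $\hat{\mathcal D}_j(\hat F)\le v(\hat P_j)+\delta$. Therefore, for $j=1,2$,
$$\hat\phi\in\Phi(\hat P_j,\delta)\qquad\text{and}\qquad\hat{\mathcal D}_j(E_{\hat h}\triangle\hat\phi)\le\tau+3s.\tag{6}$$

**Chaining.** We bound the term $j=2$ in (5). The other term is symmetric. Let $\gamma_i:=2^{-i}$ and $\lambda_i:=\lambda(\delta,\gamma_i)$, and let $I$ be the largest index with $\gamma_I\ge\tau$. Choose nested sets $\mathcal N_0\subseteq\dots\subseteq\mathcal N_I$, where $\mathcal N_i$ is a maximal $\gamma_i$-separated subset of $\Phi(\hat P_1,\delta)$ under $\hat P_1$. Then $|\mathcal N_0|=1$ and $|\mathcal N_i|\le e^{\lambda_i}$.

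For $\psi\in\mathcal N_I$, let $h_\psi\in\mathcal H$ minimize $\hat{\mathcal D}_1(E_h\triangle\psi)$. Put $\mathcal H_i:=\{h_\psi:\psi\in\mathcal N_i\}$. These sets depend only on $S_1$. On $\mathcal G$, (6) and the triangle inequality give $h_i\in\mathcal H_i$ with $\|h_i-\hat h\|_1\le2(\tau+3s+\gamma_i)$. By (3),
$$\|h_i-\hat h\|\le4(\tau+3s+\gamma_i)+C\rho.\tag{7}$$

Let $l$ be the largest index in $\{0,\dots,I\}$ with $\gamma_l\ge s$. For $1\le i\le l$, (7) gives $\|h_i-h_{i-1}\|\le C'\gamma_i$ for an absolute constant $C'$. Let $W_i$ be the maximum of $|\Delta_2(h)-\Delta_2(h')|$ over pairs $h,h'\in\mathcal H_i$ with $\|h-h'\|\le C'\gamma_i$.

It remains to pass from $h_l$ to $\hat h$. If $l=I$, then $\|h_l-\hat h\|\le C\tau$. If $l<I$, then $s>\gamma_l/2\ge\tau$, so $\|h_l-\hat h\|\le24s+C\rho$, and (3) gives $\Delta_2(\hat h)-\Delta_2(h_l)\le s+C\rho$. In both cases, on $\mathcal G$,
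$$\Delta_2(\hat h)-s\le\Delta_2(h_0)+\sum_{i=1}^IW_i+\omega(C\tau)+C\rho.\tag{8}$$
Here $h_0$ is the only element of $\mathcal H_0$. Outside $\mathcal G$, (8) is violated by at most $2$.

Since $h_0$ is independent of $S_2$, we have $\mathbb E\Delta_2(h_0)=0$. Moreover, $\mathbb EW_i\le C\sqrt{\gamma_i\lambda_i/m}$, as the following cases show.

- If $\lambda_i=0$, then $W_i=0$.
- If $\ln2\le\lambda_i\le m\gamma_i$, the bound follows from Bernstein's inequality and a union bound over at most $e^{2\lambda_i}$ pairs, conditionally on $S_1$.
- If $\lambda_i>m\gamma_i$, then (4) gives $\mathbb EW_i\le C\sqrt{\gamma_i\rho}\le C\gamma_i$, which suffices.

Taking expectations in (8), and using (4) and (5), completes the proof. ∎

For the class in Theorem 4.1, the number of parameters now takes the place of the infinite VC dimension.

**Corollary 5.2.** *For $\Phi_q$, $m\ge d\ge2$ and $u\in[0,1]$,*
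$$R_{\rm PR}(d,u,m)\le C\bigg(\sqrt{\frac qm}+\sqrt{\frac{ud\ln(e/u)}m}+\frac{d\ln^2m}m\bigg),$$
*where the middle term is zero if $u=0$.*

*Proof.* We may assume $q\le m$. Let $\delta:=3u+6\beta_m$ and $\tau:=\min\{1,8\delta\}$. By Theorem 4.1 and Lemma 4.4 with $t=C(q/\gamma)\ln(e/\gamma)$, we have $\lambda(\delta,\gamma)\le Cq\ln(e/\gamma)$ for $8\delta\le\gamma\le1$. The sum in Theorem 5.1 is thus at most $C\sqrt q$.

Taking $t=\sqrt{qm}$ in Lemma 4.4 gives $\beta_m\le C\sqrt{q/m}\,\ln m$. Also, $\tau\ln(e/\tau)\le Cu\ln(e/u)+C\beta_m\ln m$. Finally, $\sqrt{\beta_md\ln(m)/m}\le C(\sqrt{q/m}+d\ln^2(m)/m)$ by the AM–GM inequality. ∎

Two disjoint convex sets with masses $1/4$ and $3/4$ give $v(P)=1/4$. Hence, for $q=2$ and $u=0$, every non-privileged learner has worst-case excess error $\Omega(\sqrt{d/m})$ when $m\ge20d$, while Privileged ERM has $O(1/\sqrt m+d\ln^2(m)/m)$.

We now state the dichotomy. The first theorem is a sufficient condition for improvement, and is proved in Appendix A.1.

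**Theorem 5.3.** *There is an absolute constant $C_0$ such that the following holds for every $\Phi$ and $\varepsilon\in(0,1/2]$. If $u\le\varepsilon^{C_0}$, $d\ge\varepsilon^{-C_0}k_\Phi(\varepsilon^{C_0})^2$ and $m\ge\varepsilon^{-C_0}d$, then*
$$R_{\rm PR}(d,u,m)\le\varepsilon\sqrt{d/m}.$$

The second is a necessary condition, and is proved in Appendix A.2. It covers randomized learners that know $\mathcal H$ and $\Phi$, see the privileged information, and may output classifiers outside $\mathcal H$.

**Theorem 5.4.** *Let $\gamma\in(0,1)$ and $m\ge d\ge2$, and suppose that $k_\Phi(\gamma)>(m/\gamma)^C$. For every $\mathcal H$ with $\mathrm{VC}(\mathcal H)=d$ and every learner, there is a distribution with $u(\mathcal D)=0$ on which the excess error is at least $c\gamma^2\sqrt{d/m}$.*

Thus, if $\Phi$ has the sampling Helly property, then the excess error of Privileged ERM is $o(\sqrt{d/m})$ as $d,m/d\to\infty$ and $u\to0$. If it does not, then $k_\Phi(\gamma)=\infty$ for some $\gamma$, and the rate of standard ERM is optimal even for $u=0$.

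Next, we quantify the improvement. Define the effective dimension
$$d_{\rm eff}(d,u):=ud+\sup_{0<\gamma<1}\gamma\min\{d,\lambda(u,\gamma)\}.$$
A learner is *proper* if its output lies in $\mathcal H$. The following theorem, proved in Appendix A.3, shows that $d_{\rm eff}$ governs the best rate of proper learners, up to a factor $\ln(1/u)$ and a constant factor in $u$.

**Theorem 5.5.** *Let $1/d\le u\le1/4$. For every $\Phi$ and $m\ge5d/u$, there is a class $\mathcal H$ with $\mathrm{VC}(\mathcal H)\le d$ such that every proper learner has excess error at least*
$$c\sqrt{d_{\rm eff}(d,u)/m}$$
*on some distribution with $u(\mathcal D)\le u$. If $\Phi$ has the sampling Helly property, then for all sufficiently large $m$,*
$$R_{\rm PR}(d,u,m)\le C\ln(1/u)\sqrt{d_{\rm eff}(d,4u)/m}.$$

Lastly, every exponent between those of Corollary 5.2 and Theorem 5.4 occurs. The proof is in Appendix A.4.

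**Theorem 5.6.** *For every $\alpha\in(0,1)$, there are a class $\Phi$ and constants $c_\alpha,C_\alpha>0$ such that, for every $d\ge4$ and all sufficiently large $m$,*
$$c_\alpha\sqrt{d^\alpha/m}\le R_{\rm PR}(d,1/d,m)\le C_\alpha\sqrt{d^\alpha\ln(d)/m}.$$

## 6 DISCUSSION

Privileged learning with the zero-one loss does have a capacity limit, and this limit applies to all algorithms. It is set by the sampling Helly property, which is strictly weaker than finite VC dimension. Whenever a correcting class allows some algorithm to improve on the rate $\sqrt{d/m}$ by an unbounded factor, Privileged ERM does so as well.

The dichotomy is exact for a fixed class $\Phi$. For a class that grows with the problem, Theorems 5.3 and 5.4 leave a range of values of $k_\Phi$, between roughly $\sqrt d$ and a polynomial in $m$. Theorem 5.5 gives finer information, but only for large samples and proper learners. Determining the optimal improper rate for each class at every sample size remains open.

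## A DEFERRED PROOFS

### A.1 Proof Of The Sufficient Condition

*Proof of Theorem 5.3.* Let $\tau:=c\varepsilon^3$, with $c$ small enough that the first term in Theorem 5.1 is at most $\frac\varepsilon3\sqrt{d/m}$. Let $\delta:=\tau/8$. By Theorem 4.2,
$$g(t)\le G+\tau t/200,\qquad\text{where}\quad1\le G\le\varepsilon^{-C}k_\Phi(\varepsilon^C)^2 .$$
Since $k_\Phi$ is nonincreasing, the assumptions give $m\ge d\ge\varepsilon^{C-C_0}G$ whenever $C_0\ge C$.

Lemma 4.4 with $t=\sqrt{m(G+\ln m)}$ gives $\beta_m\le\tau/200+3\sqrt{(G+\ln m)/m}$. For a large enough $C_0$, we thus have $\beta_m\le\tau/96$ and $u\le\tau/48$. Hence $\delta\ge3u+6\beta_m$, and Theorem 5.1 applies.

For $\gamma\ge\tau$, Lemma 4.4 with $t=16G/\gamma$ gives $\lambda(\delta,\gamma)\le8G$. The remaining terms in Theorem 5.1 are therefore at most $C\sqrt{G/m}$ and $C\frac dm\ln\frac{em}d$. For a large enough $C_0$, each is at most $\frac\varepsilon3\sqrt{d/m}$. ∎

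### A.2 Proof Of The Necessary Condition

A flag is a deterministic function of the privileged information. The next lemma shows that when $k_\Phi$ is large, the flags of a lightest function can nevertheless imitate random noise.

**Lemma A.1.** *Let $\gamma,\xi\in(0,1)$, let $l\ge1$ be an integer, and suppose that $k_\Phi(\gamma)>(2l/(\gamma\xi))^C$. There are a fixed distribution $\mu$ on $\mathcal X^*\times\{0,1\}$ and a random pair $(P,\phi)$, with $\phi$ always lightest for $P$, such that:*

1. *If $(P,\phi)$ is drawn first and then $X_1^*,\dots,X^*_l$ are drawn independently from $P$, the law of $(X_i^*,\phi(X_i^*))_{i\le l}$ is within total variation distance $\xi$ of $\mu^l$.*
2. *$\sum_{x^*}\min\{\mu(x^*,0),\mu(x^*,1)\}\ge\gamma^2/64$ and $\sum_{x^*}\mu(x^*,1)\le1/3$.*

*Proof.* Set
$$s:=\gamma/32,\quad J:=\lceil32l/\xi^2\rceil,\quad n:=\lceil100Jl^2/(\gamma^2\xi)\rceil,\quad r:=\lceil2/s\rceil .$$
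By assumption $k_\Phi(\gamma)>rn$, so there is a distribution $Q$ with $v(Q)>\gamma$ and $p_{rn}(Q)\ge1/2$. Subsequences of free sequences are free, so $p_{rn}(Q)\le p_n(Q)^r$. Hence $p_n(Q)\ge2^{-1/r}\ge1-s/2$.

Draw $A_1,\dots,A_n,B_1,\dots,B_n$ independently from $Q$. Let $\hat Q$ be the empirical distribution of the $B_i$, and define
$$P:=sQ+(1-s)\hat Q .$$
Let $\phi$ be a lightest function for $P$, chosen as a function of $P$ alone. We always have $Q(\phi)>\gamma$. If $B_1,\dots,B_n$ is free, then $P(\phi)\le s$. Therefore
$$\mathbb E\,\hat Q(\phi)\le\frac s{1-s}+\frac s2\le2s.\tag{9}$$

The variables $Z_i:=(A_i,\phi(A_i),B_i,\phi(B_i))$ are exchangeable. Let $\sigma$ be the product distribution with $Q$ in the first and third coordinates and fair bits in the other two. The divergence of the law of $(Z_i)_{i\le n}$ from $\sigma^n$ is $n\ln4$. Take $k$ and $\nu$ from Lemma 4.3. Let $\nu_A$ and $\nu_B$ be the marginals of $\nu$ on its first two and last two coordinates. Let $Q'$ be the marginal of $\nu_B$ on $\mathcal X^*$.

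The variables $B_{k+1},\dots,B_n$ are independent of each other and of $(A_i,B_i)_{i\le k}$, and $Z_{\le k}$ contains only $2k$ further bits. Thus
$$(n-k)\,\mathbb E\,\mathrm{KL}(Q'\|Q)=\sum_{i>k}I(B_i;Z_{\le k})\le I(B_{>k};Z_{\le k})\le k\ln4.\tag{10}$$

Apply Markov's inequality, with a factor of $4$, to the first bound of Lemma 4.3, to (10) and to (9). In the last case, note that $\mathbb E\sum_{x^*}\nu_B(x^*,1)=\mathbb E\hat Q(\phi)$. Together with Pinsker's inequality, this gives a value $z$ of $Z_{\le k}$, of positive probability, for which
$$\mathrm{TV}(\nu^{(l)},\nu^l)\le\xi/2,\qquad\mathrm{TV}(Q',Q)\le\gamma/4,\qquad\sum_{x^*}\nu_B(x^*,1)\le\gamma/4 .$$
Condition on $Z_{\le k}=z$ from now on. This defines the law of $(P,\phi)$. Let $\mu:=s\nu_A+(1-s)\nu_B$.

For the first property, replace each of $Z_{k+1},\dots,Z_{k+l}$, independently, by its first half with probability $s$ and by its second half otherwise. The law of the result is within $\xi/2$ of $\mu^l$. Given $z$ and $P$, the points $A_{k+1},\dots,A_{k+l}$ are independent draws from $Q$. The points $B_{k+1},\dots,B_{k+l}$ are drawn without replacement from the $n-k$ unrevealed entries. They can be coupled with independent draws from $\hat Q$, except with probability $l(k+l)/n\le\xi/2$. The first property follows.

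For the second property, $A_{k+1}$ is independent of $(\phi,Z_{\le k})$. So $\nu_A(x^*,1)\le Q(x^*)$ and $\sum_{x^*}\nu_A(x^*,1)>\gamma$. Hence
$$\sum_{x^*}\min\{\nu_A(x^*,1),\nu_B(x^*,0)\}\ge\gamma-\sum_{x^*}[Q(x^*)-\nu_B(x^*,0)]_+\ge\gamma-\frac\gamma4-\frac\gamma4 .$$
Since $1-s\ge s$, the first sum in the second property is at least $s\gamma/2=\gamma^2/64$. The second sum is at most $s+\gamma/4\le1/3$. ∎

*Proof of Theorem 5.4.* Let $a:=\gamma^2/64$ and $\eta:=\frac16\sqrt{(d-1)/m}\le\frac16$. Apply Lemma A.1 with $l=m+1$ and $\xi=a\eta/8$. Its assumption holds if the constant in the theorem is large enough. Choose a measure $\zeta$ of total mass $a$ with $\zeta(x^*)\le\min\{\mu(x^*,0),\mu(x^*,1)\}$.

Let $x_0,\dots,x_{d-1}$ be shattered by $\mathcal H$. For $\theta\in\{0,1\}^{d-1}$, choose $h_\theta\in\mathcal H$ with $h_\theta(x_0)=0$ and $h_\theta(x_i)=\theta_i$ for $i\ge1$. Convert a pair $(x^*,f)\in\mathcal X^*\times\{0,1\}$ into an example as follows.

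- Declare the pair *active* with probability $\zeta(x^*)(\frac12+(-1)^f\eta)/\mu(x^*,f)$, where $0/0:=0$.
- If it is active, draw $X$ uniformly from $x_1,\dots,x_{d-1}$. Otherwise set $X:=x_0$.
- Output $(X,\ x^*,\ h_\theta(X)\oplus f)$.

Let $\mathcal M_\theta$ be the resulting distribution when $(x^*,f)\sim\mu$. A pair is then active with probability $a$. Given that it is active, $f$ is Bernoulli$(\frac12-\eta)$ and independent of $(X,X^*)$. At $x_0$, label $1$ has mass at most $1/3$ out of a total of at least $63/64$, so predicting $0$ is optimal. Hence every classifier $h$ satisfies
$$\mathcal M_\theta(E_h)-\mathcal M_\theta(E_{h_\theta})\ge\frac{2a\eta}{d-1}\sum_{i=1}^{d-1}\mathbf 1[h(x_i)\ne\theta_i].$$

If $\theta,\theta'$ differ in one coordinate, then $\mathrm{KL}(\mathcal M_\theta^m\|\mathcal M_{\theta'}^m)\le16ma\eta^2/(d-1)\le1/2$. Their total variation distance is thus at most $1/2$. For a uniformly random $\theta$, the learner therefore errs on each $\theta_i$ with probability at least $1/4$. With $(X,Y)$ taken from an additional independent example, we obtain
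$$\mathbb E\big[\mathbf 1[\hat h(X)\ne Y]-\mathbf 1[h_\theta(X)\ne Y]\big]\ge a\eta/2.\tag{11}$$

Now draw $(P,\phi)$, and apply the same conversion to pairs $(X^*,\phi(X^*))$ with $X^*\sim P$. The quantity averaged in (11) lies in $[-1,1]$ and depends on $m+1$ pairs. By Lemma A.1, its expectation decreases by at most $2\xi=a\eta/4$. Thus some fixed $(P,\phi,\theta)$ gives a distribution $\mathcal D$ with
$$\mathbb E\,\mathrm{err}(\hat h)-\mathrm{err}(h_\theta)\ge a\eta/4\ge c\gamma^2\sqrt{d/m}.$$
Under $\mathcal D$, the classifier $h_\theta$ errs exactly on the examples flagged by the lightest function $\phi$. So $\mathrm{err}(h_\theta)=L(\mathcal D)=v(P)$ and $u(\mathcal D)=0$. ∎

### A.3 Proof Of The Nearly Matching Bounds

*Proof of Theorem 5.5.* We start with the upper bound. By Theorem 4.2 and Lemma 4.4, $6\beta_m\le u$ for large $m$. Write $D:=d_{\rm eff}(d,4u)$, and apply Theorem 5.1 with $\delta=4u$ and $\tau=\min\{1,2D/d\}\ge4u$.

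Each $\gamma=2^{-i}$ in the sum has $\gamma d\ge2D$, so the definition of $D$ forces $\gamma\lambda(4u,\gamma)\le D$. There are at most $\log_2(1/u)$ such terms. Also, $\tau d\ln(e/\tau)\le CD\ln(1/u)$, and the last term of Theorem 5.1 is $o(m^{-1/2})$. This proves the upper bound.

For the lower bound, let $K:=d_{\rm eff}(d,u)-ud$, and let $K_0$ be a large absolute constant. If $K\le K_0ud$, take $X^*$ to be a fixed point that some $\phi$ leaves unflagged. Then $L(\mathcal D)=u(\mathcal D)=\min_h\mathrm{err}(h)$, and Theorem 3.1 with $v_0=u$ gives the claim. Assume from now on that $K>K_0ud\ge K_0$.

**A local packing.** Choose $P$ and $\gamma_0$ with $\gamma_0\min\{d,\ln M(\gamma_0)\}\ge K/2$, where $M(\gamma)$ is the largest size of a $\gamma$-separated subset of $\Phi(P,u)$. Let $\gamma_j:=2^j\gamma_0$. Let $N_j$ be the largest size of a subset of $\Phi(P,u)$ with all pairwise distances in $(\gamma_j,4\gamma_j]$.

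Covering by balls of radius $\gamma_{j+1}$ shows that $M(\gamma_j)\le N_jM(\gamma_{j+1})$. Also, $M(\gamma)=1$ for $\gamma\ge1$. Hence $\sum_j\min\{d,\ln N_j\}\ge K/(2\gamma_0)$. For some $j$, writing $\gamma:=\gamma_j<1$ and $N:=N_j$, we therefore have
$$\gamma\min\{d,\ln N\}\ge K/4 .$$
In particular, $\gamma\ge4u$ and $\min\{d,\ln N\}\ge K_0/4$. Let $\phi_1,\dots,\phi_N$ be the corresponding functions, and let $v':=\max_iP(\phi_i)\le v(P)+u$.

**The hard problems.** Under a base distribution $\mathcal D_0$, let $X^*\sim P$, $Y=0$ and $X=(X^*,U_1,\dots,U_N)$. The $U_i$ are independent bits, with biases chosen so that each set $E_i:=\phi_i\cup\{U_i=1\}$ has mass $v'$. Each $E_i\setminus\phi_i$ has mass at most $u$, so
$$r_{ij}:=\mathcal D_0(E_i\triangle E_j)\in[\gamma/2,5\gamma]\qquad\text{for }i\ne j.$$

By the pigeonhole principle, there is a set $T\subseteq\{2,\dots,N\}$ of size $\min\{2^d,\lceil(N-1)/18\rceil\}$ on which the values $r_{1i}$ differ by at most $\gamma/4$. For a large enough $K_0$, we have $|T|\ge16$ and $\gamma\ln|T|\ge K/8$. Let $\mathcal H:=\{\mathbf 1_{E_i}:i\in T\}$, which has VC dimension at most $d$.

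Set $\eta:=\sqrt{\ln|T|/(20m\gamma)}\le1$. For $i\in T$, let $\mathcal D_i$ have density $1+\eta(\mathbf 1_{E_1}-\mathbf 1_{E_i})$ with respect to $\mathcal D_0$. For any set $F$,
$$\mathcal D_i(F)-\mathcal D_i(E_i)=\mathcal D_0(F)-v'+\eta\,\mathbb E_{\mathcal D_0}\big[(\mathbf 1_{E_1}-\mathbf 1_{E_i})(\mathbf 1_F-\mathbf 1_{E_i})\big],$$
and the product inside the expectation is nonnegative.

For $F=E_j$ with $j\in T\setminus\{i\}$, the right side equals $\eta(r_{1i}+r_{ij}-r_{1j})/2\ge\eta\gamma/8$. Since $\phi_i\subseteq E_i$, it follows that $L(\mathcal D_i)=\mathcal D_i(E_i)$. For $F\in\Phi$, the right side is at least $-u$. So $u(\mathcal D_i)\le u$.

Finally, bounding the divergence by the $\chi^2$ distance gives $\mathrm{KL}(\mathcal D_i^m\|\mathcal D_0^m)\le5m\eta^2\gamma=\frac14\ln|T|$. By Fano's inequality, for some $i\in T$ a proper learner fails to output $\mathbf 1_{E_i}$ under $\mathcal D_i$ with probability at least $1/2$. Its excess error is then at least $\eta\gamma/16\ge c\sqrt{K/m}$. Since $K\ge d_{\rm eff}(d,u)/2$, the proof is complete. ∎

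### A.4 Proof Of The Intermediate Rates

*Proof of Theorem 5.6.* Let $p:=1/(1-\alpha)>1$ and $r_j:=\lceil2^{pj}\rceil$. Let $\mathcal X^*$ be a disjoint union of blocks $V_1,V_2,\dots$ with $|V_j|=2^jr_j$. Let $\Phi$ consist of all functions that flag exactly $r_j$ points in $V_j$, for every $j$.

For the upper bound, fix $J$ and a distribution $P$. The class induces at most $\exp(C_\alpha J2^{pJ})$ patterns on the first $J$ blocks. Each pattern extends to a member of $\Phi$ at an additional mass of at most $2^{-J}$, by flagging the points of least mass in each later block. So each pattern has mass at least $v(P)-2^{-J}$. A free sample avoids one of the patterns, and a union bound gives
$$g(t)\le C_\alpha J2^{pJ}+2^{-J}t .$$
Thus $g(t)=o(t)$ and $\beta_m\to0$.

Take $J=\lceil\log_2(8/\gamma)\rceil$ and $t=8(C_\alpha J2^{pJ}+1)/\gamma$ in Lemma 4.4. This gives $\lambda(\delta,\gamma)\le C_\alpha\gamma^{-p}\ln(e/\gamma)$ for $8\delta\le\gamma\le1$, with a new constant $C_\alpha$. For large $m$, apply Theorem 5.1 with $\delta=4/d$ and $\tau=\min\{1,32d^{-1/p}\}$. Since $p>1$, the sum is dominated by a geometric series. Both it and the term preceding it are at most $C_\alpha\sqrt{d^{1-1/p}\ln d}$, and $1-1/p=\alpha$. The last term of Theorem 5.1 is negligible for large $m$.

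For the lower bound, let $j$ be the least index with $2^{pj}\ge d$, and let $P$ be uniform on $V_j$. Every $\phi$ is then lightest. Fix $r_j$ disjoint pairs in $V_j$, and consider the functions that flag one point of each pair. By the Gilbert–Varshamov bound, there are at least $e^{r_j/8}$ such functions, any two of which disagree on more than $r_j/4$ pairs. They are $2^{-j-1}$-separated. Hence
$$d_{\rm eff}(d,1/d)\ge2^{-j-1}d/8\ge d^\alpha/32 .$$
Since Privileged ERM is proper, Theorem 5.5 gives the claimed lower bound. ∎
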